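# Local Updates that Leave a Trace Are Undecidable over Multi-Agent S5

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we prove a general undecidability theorem for dynamic epistemic logics whose updates depend on the actual world. An update is *local* if it inspects and changes only a neighbourhood of fixed radius around that world. It *leaves a trace* if, in at least one model, it changes the truth value of an epistemic formula at a world outside this neighbourhood that is still reachable afterwards. Over S5 models with at least two agents, every local update that leaves a trace gives an undecidable logic without the finite model property, even if updates are never nested. With common knowledge and public announcements, satisfiability is $\Sigma^1_1$-hard.

We derive a dichotomy for announcements whose scope is given by sets of agent sequences. In particular, global and local announcement logic (GLAL), which was claimed to be decidable, has $\Sigma^1_1$-complete satisfiability and PSPACE-complete model checking for two or more agents. Finally, two-agent GLAL is decidable over an MSO-definable class of finite frames exactly when the class has bounded treewidth.

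## 1 Introduction

In public announcement logic (PAL) an announcement transforms the model in the same way, whichever world is actual. Belardinelli, van Ditmarsch and van der Hoek [5] gave up this feature in GLAL, where an announcement refines only the information cells in a region around the actual world. They sought a logic that is local, like the relation-changing logics, and yet decidable, because a formula selects the links to be removed. They left its axiomatization open. Li [14] later proved that another formula-driven local operation is undecidable over arbitrary Kripke models. He asked whether making updates local leads to undecidability in general.

We answer this question for multi-agent knowledge models, reading "local" as "of bounded radius". Our results assume at least two agents.

1. Every local update that leaves a trace is undecidable (Theorem 1). The update need not be definable, computable or deterministic, nor preserve equivalence relations. One example of a trace suffices. The theorem fails without the trace, and it fails over arbitrary Kripke models (Proposition 2).
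2. Suppose that the region affected by an announcement is specified by arbitrary sets of agent sequences. Adding such announcements to PAL with common knowledge keeps decidability if they are ordinary semi-private announcements. In every other case satisfiability is $\Sigma^1_1$-complete (Theorem 3). So GLAL has no recursive axiomatization, and its decidability and model checking theorems have to be corrected (Corollary 4).
3. For two agents, restricting the frames cannot restore decidability of GLAL unless it bounds their treewidth. For MSO-definable classes of finite frames this condition is also sufficient (Theorem 5).

**Related Work.** Undecidability has been proved separately for sabotage logic [15], memory logics [3], relation-changing logics [2], definable link deletion [14], local fact change [19] and stepwise removal [7]. These proofs work over arbitrary Kripke models and depend on what the particular operation does. Some of the operations may act anywhere in the model, and those fall outside our theorem. The relation-changing logics are decidable over a single equivalence relation [1]. We know of no earlier criterion that applies to an unspecified update.

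Several of our tools are borrowed. Using an update as a mark is the idea behind memory logics [3]. Our hub is a spy point in the sense of Blackburn and Seligman [9], and the reductions from tilings and quantified Boolean formulas follow the usual pattern. Sets of agent sequences were studied as *levels of knowledge*, with the help of Higman's lemma, by Parikh and Krasucki [16]. Theorem 5 is an analogue of Seese's theorem [18] and likewise rests on grid minors. The main new step is to force a grid when we know the effect of the update on one model only.

**Schema of the paper.** Section 2 defines local updates and traces, and Section 3 relates them to known operators. Section 4 states the main theorem and explains its proof. Section 5 applies it to announcements, and Section 6 treats classes of frames. Section 7 lists open questions. Full proofs are in the appendix.

## 2 A Unified Framework for Local Updates

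**Syntax.** Fix a countably infinite set $AP$ of atoms and a finite set $Ag$ of agents, with $|Ag|\ge 2$. Let $\mathcal C$ be a family of proper subsets of $Ag$. The language $\mathcal L_{\mathcal C}$ is given by

$$\psi ::= p \mid \neg\psi \mid \psi\wedge\psi \mid K_a\psi \mid C_A\psi \qquad (p\in AP,\ a\in Ag,\ A\in\mathcal C).$$

The main case is $\mathcal C=\emptyset$, which is basic epistemic logic. Other families serve to cover global announcements to proper coalitions.

The language $\mathcal L_{pal}$ has $C_A$ for all $A\subseteq Ag$, and public announcements $[\psi]$. The duals are written $M_a$, $\hat C_A$ and $\langle\psi\rangle$. We write $E\psi$ for $\bigwedge_a K_a\psi$, and $C$, $\hat C$ for $C_{Ag}$, $\hat C_{Ag}$.

**Semantics.** A *structure* is a tuple $\mathcal M=\langle W,\{R_a\}_{a\in Ag},V\rangle$ with arbitrary relations $R_a$. It is a *model* if each $R_a$ is an equivalence relation, whose classes are then the *$a$-cells*. Unless stated otherwise, satisfiability refers to models.

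As usual, $K_a$ is interpreted by $R_a$, and $C_A$ by $R^C_A=(\bigcup_{a\in A}R_a)^*$. A public announcement restricts the model to the worlds where the announced formula holds.

An *edge* is a pair in some $R_a$. A *step* is an edge or a pair in some $R^C_A$ with $A\in\mathcal C$. In a model, $d(x,y)$ is the least number of steps from $x$ to $y$, and $B_r(x)=\{y\mid d(x,y)\le r\}$. Put

$$\Box\psi=\psi\wedge E\psi\wedge\bigwedge_{A\in\mathcal C}C_A\psi,\qquad \Diamond\psi=\neg\Box\neg\psi .$$

Thus $\Box^j$ ranges over the worlds reachable in at most $j$ steps.

**Definition 1 (Update).** An *update* $U$ assigns to each pointed model $(\mathcal M,w)$ a set of pointed structures $(\mathcal M',w')$ on the same worlds, called its *outcomes*. We set $(\mathcal M,w)\models\langle U\rangle\psi$ iff some outcome satisfies $\psi$.

We write $\mathcal L(U)$ for the extension of $\mathcal L$ by $\langle U\rangle$. A formula is *flat* if $\langle U\rangle$ is applied only to formulas of $\mathcal L_{\mathcal C}$. We consider nested updates only when all outcomes are models.

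**Definition 2 (Locality).** An update is *local* with respect to $\mathcal C$, with radius $r$, if the following hold for some finite $P\subseteq AP$.

- **Confinement.** Let $(\mathcal M',w')$ be an outcome of $(\mathcal M,w)$, and let $B=B_r(w)$. Then $w'\in B$. The relations change only on pairs in $B\times B$. The valuation changes only for atoms in $P$ at worlds in $B$.
- **Uniformity.** Let $f$ be a bijection from $B_r(w)$ in $\mathcal M$ to $B_r(f(w))$ in $\mathcal N$ that preserves and reflects the relations and the atoms in $P$. Then the changes made by any outcome of $(\mathcal M,w)$, transported along $f$, give an outcome of $(\mathcal N,f(w))$.

**Definition 3 (Trace).** A local update of radius $r$ *leaves a trace* if there are a pointed model $(\mathcal G,g)$, an outcome $(\mathcal G',g')$, a world $v$ and a formula $\chi\in\mathcal L_{\mathcal C}$ such that

1. $d(g,v)>r$ in $\mathcal G$;
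2. $v$ is reachable from $g'$ in $\mathcal G'$;
3. $(\mathcal G,v)\not\models\chi$ and $(\mathcal G',v)\models\chi$.

The trace is *finite* if $\mathcal G$ is finite.

**Example 1.** The local announcement of $p$ to $a$ in GLAL requires $p$ at the actual world. It splits the actual $a$-cell into its $p$-part and its $\neg p$-part. This update is local with radius 1, for $\mathcal C=\emptyset$. Consider the model

$$f\ \overset{a}{\text{———}}\ g\ \overset{b}{\text{———}}\ z\ \overset{a}{\text{———}}\ v$$

in which $p$ is false only at $f$. Announcing $p$ at $g$ cuts off $f$. The world $v$ is at distance 2 from $g$ and remains reachable, and $K_aK_bK_ap$ becomes true there. So the update leaves a finite trace.

## 3 Discussion and Comparison

**Changes of facts and links.** The model of Example 1 also provides traces for other operations.

- *Local fact change* [19], like the "remember" operator of [3], makes $p$ true at the actual world. Applied at $f$, it makes $K_aK_bK_ap$ true at $v$.
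- *Definable link deletion* [14] removes the $a$-edges from the actual world to $\neg p$-worlds. Applied at $g$, it has the same effect at $v$.
- *Local sabotage* [2] traverses an $a$-edge and deletes it. Applied to the edge from $f$ to $g$, it makes $M_aM_bM_aK_a\neg p$ true at $v$.

All three are local with radius at most 1.

**Announcements with a scope.** The announcements of GLAL differ only in the region where cells are split. We make this region a parameter. For a word $u=a_1\cdots a_j\in Ag^*$ let $R_u$ be the composition of $R_{a_1},\dots,R_{a_j}$, with $R_\varepsilon$ the identity. For $L\subseteq Ag^*$ let $R_L=\bigcup_{u\in L}R_u$.

**Definition 4 (Scope).** A *scope* is a family $\sigma=(L_a)_{a\in Ag}$ of arbitrary subsets of $Ag^*$. The model $\mathcal M^\sigma_{(w,\psi)}$ results from $\mathcal M$ by splitting, for each $a$, every $a$-cell that meets $R_{L_a}(w)$ into its $\psi$-part and its $\neg\psi$-part. We set

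$$(\mathcal M,w)\models[\psi]^\sigma\phi\quad\text{iff}\quad(\mathcal M,w)\models\psi\text{ implies }(\mathcal M^\sigma_{(w,\psi)},w)\models\phi .$$

Let $L_a=\emptyset$ for $a\notin A$. Taking $L_a=\{\varepsilon\}$ for $a\in A$ gives the local announcement $[\psi]^-_A$ of [5], and taking $L_a=A^*$ gives the global announcement $[\psi]^+_A$. GLAL is epistemic logic with common knowledge and these operators. It contains public announcement, as $[\psi]^+_{Ag}$.

**Semi-private announcements.** Call $L$ *total* if every word is a subsequence of some member of $L$. By reflexivity, $R_L=R^C_{Ag}$ in that case. A scope is *semi-private* if each $L_a$ is empty or total. Such a scope gives the familiar operation in which some agents learn whether $\psi$ throughout the model, while the others keep their relations.

## 4 Undecidability

**Theorem 1.** *Let $|Ag|\ge2$, and let $U$ be an update that is local with respect to $\mathcal C$ and leaves a trace.*

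1. *Satisfiability of flat formulas of $\mathcal L_{\mathcal C}(U)$ is $\Pi^0_1$-hard. Some satisfiable flat formula has no finite model.*
2. *Satisfiability of flat formulas of $\mathcal L_{pal}(U)$ is $\Sigma^1_1$-hard.*
3. *If the trace is finite and all outcomes of $U$ are models, then model checking for $\mathcal L_{\mathcal C}(U)$ is PSPACE-hard.*

The idea is to attach a copy of $\mathcal G$ to each point of a grid. Updating the copy marks the point. A formula can then say that walking around a square leads back to the mark.

The difficulty is that an arbitrary model of this formula need not contain $\mathcal G$, so we do not know what $U$ does there. It may cut the way back to the point we came from and let us out somewhere else. The formula then tests only the walks from one unknown exit, and tells us only that they end nearby.

We overcome this by letting neighbouring points certify each other. The test at one point shows that the unknown exit of its neighbour leads back close to it. The test at the neighbour then covers all points near the first, including any that the first update hid. As a result, nearness becomes an equivalence relation, and its classes carry an exact grid structure.

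Some condition such as the trace is needed. The update that isolates the actual world is local, but $\langle U\rangle\psi$ is then equivalent to $\psi$ with its modalities erased. Two agents are needed as well, since local fact change for one S5 agent translates into monadic first-order logic with equality. Finally, the restriction to knowledge models matters.

**Proposition 2.** *Read Definitions 1–3 over arbitrary structures, with $\mathcal C=\emptyset$ and with distance ignoring the direction of edges. Then some local update $U$ leaves a trace, while satisfiability of $\mathcal L_\emptyset(U)$ over arbitrary structures is decidable.*

## 5 Model Checking and Satisfiability for Announcements

For a fixed finite set $\Sigma$ of scopes, let $\mathcal L_\Sigma$ extend $\mathcal L_{pal}$ with the operators $[\psi]^\sigma$ for $\sigma\in\Sigma$.

**Theorem 3.** *Let $|Ag|\ge2$.*

1. *If all scopes in $\Sigma$ are semi-private, then satisfiability for $\mathcal L_\Sigma$ is decidable and model checking is in PTIME.*
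2. *Otherwise, satisfiability is $\Sigma^1_1$-complete and model checking is PSPACE-complete.*
3. *Suppose that all sets $L_a$ occurring in $\Sigma$ are finite, and one is non-empty. Then the fragment with only the operators $K_a$ and $[\psi]^\sigma$ has $\Pi^0_1$-complete satisfiability and PSPACE-complete model checking.*

Item 1 is known, and is included to complete the dichotomy. Applying items 2 and 3 to the scopes of GLAL gives the following.

**Corollary 4.** *For $|Ag|\ge2$, satisfiability for GLAL is $\Sigma^1_1$-complete and model checking is PSPACE-complete. In particular, the validities of GLAL are not recursively enumerable. The fragment with only individual knowledge and local announcements is undecidable, but its validities are recursively enumerable.*

This refutes Theorem 11 of [5], which states that GLAL is decidable. The procedure sketched there searches through finite models, but by Theorem 1 and Example 1 GLAL lacks the finite model property.

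Unless PTIME = PSPACE, it also refutes Theorem 10 of [5], which places model checking in PTIME. Each refinement can indeed be computed in polynomial time. However, an announcement calls for a separate refinement at each world, and these multiply under nesting.

## 6 Classes of Frames

One may still hope to recover decidability by restricting the frames. Let $Ag=\{a,b\}$. The *cell graph* of a frame is the bipartite multigraph whose vertices are the $a$-cells and the $b$-cells, and in which each world is an edge joining its two cells. A class of frames has *bounded treewidth* if the treewidth of the finite subgraphs of its cell graphs is bounded.

**Theorem 5.** *Let $\mathcal K$ be a class of two-agent S5 frames.*

1. *If $\mathcal K$ does not have bounded treewidth, then satisfiability of GLAL over $\mathcal K$ is undecidable.*
2. *If $\mathcal K$ consists of the finite frames satisfying a sentence of monadic second-order logic (MSO), then satisfiability of GLAL over $\mathcal K$ is decidable iff $\mathcal K$ has bounded treewidth.*

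Item 1 requires no closure or definability property of $\mathcal K$.

## 7 Conclusions

Over multi-agent S5, a local update can give a decidable logic only if it changes no epistemic truth at the outside worlds that remain reachable. Selecting the change by a formula does not avoid this. Among announcements with a scope, the semi-private ones are the only decidable additions to PAL with common knowledge.

Several questions remain. We have not classified the local updates that leave no trace. We do not know a counterpart of Theorem 5 for three or more agents. Finally, Corollary 4 leaves room for a natural proof system for individual knowledge and local announcements.

## Appendix with Proofs

We begin with two lemmas about a fixed local update $U$ of radius $r$.

**Lemma 6.** *Let $(\mathcal M',w')$ be an outcome of $(\mathcal M,w)$, and let $d$ be the distance in $\mathcal M$.*

1. *If $y$ is reachable from $w'$ in at most $j$ steps of $\mathcal M'$, then $d(w,y)\le r+j$.*
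2. *If $d(w,y)>r+j$, then the same worlds are reachable from $y$ in at most $j$ steps in $\mathcal M$ and $\mathcal M'$. Moreover, $y$ satisfies the same $\mathcal L_{\mathcal C}$-formulas of modal depth at most $j$ in both.*

**Proof.** Let $B=B_r(w)$. Edges with an endpoint outside $B$ are the same in both structures.

A step of $\mathcal M'$ from $z$ to $z'$ is witnessed by a path of edges. If the path avoids $B$, it is a step of $\mathcal M$. Otherwise its part after the last world in $B$ lies in $\mathcal M$, so $d(w,z')\le r+1$. Item 1 follows by induction on $j$.

If $d(w,z)>r+1$, no step of $\mathcal M$ from $z$ ends in $B$. So $z$ has the same $R_a$-successors, and the same $R^C_A$-successors for $A\in\mathcal C$, in both structures. Item 2 follows by induction on $j$. ∎

**Networks.** Fix a trace $(\mathcal G,g)$, $(\mathcal G',g')$, $v$, $\chi$. By Lemma 6, $d(g,v)$ is finite. Choose $m\ge1$ bounding $d(g,v)$, the number of steps from $g'$ to $v$ in $\mathcal G'$, and the modal depth of $\chi$. Put $\rho=r+m$, and fix an odd number

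$$\ell=2k+1>7\rho\,|Ag|.$$

All atoms introduced below are fresh: they are not in $P$ and do not occur in $\chi$. In particular, $U$ never changes them. Three of them are $\mathit{site}$, $\mathit{port}$ and $\mathit{wire}$. Let $\gamma=\mathit{port}\vee\neg\mathit{wire}$. The formula $\mathit{mark}$ results from $\chi$ by recursively replacing $K_a\psi$ with $K_a(\gamma\to\psi)$ and $C_A\psi$ with $C_A(\gamma\to\psi)$.

For a simple graph $\Gamma$, define a model $\mathcal N(\Gamma)$ as follows.

- For each vertex $u$ take a copy $\mathcal G_u$ of $\mathcal G$. Its *site* $s_u$ is the copy of $g$, and its *port* $p_u$ is the copy of $v$.
- Orient each edge of $\Gamma$ and join the two ports by a *wire*. This is a path of $\ell$ edges through new worlds, whose labels run cyclically through $Ag$ in a fixed order from a fixed first agent.
- Let $R_a$ be the equivalence relation generated by all $a$-edges.
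- Make $\mathit{site}$ and $\mathit{port}$ true exactly at the sites and the ports, respectively. Make $\mathit{wire}$ true exactly at the ports and the new worlds.

Thus $\gamma$ defines the union of the copies. Consecutive labels on a wire differ, so the cells of a copy are unchanged, except that a cell containing the port may acquire adjacent wire worlds.

A *variant* of $\mathcal N(\Gamma)$ is a structure obtained by changing relations and $P$-atoms within individual copies of $B_r(g)$. In any structure, two ports are *linked* if a path of at most $\ell$ edges, with all its worlds satisfying $\mathit{wire}$, leads from one to the other.

**Lemma 7.** *The following hold in every variant of $\mathcal N(\Gamma)$.*

1. *No copy is reachable from another in at most $7\rho$ steps. The ports $p_u$ and $p_{u'}$ are linked iff $u$ and $u'$ are equal or adjacent.*
2. *The port $p_u$ satisfies $\mathit{mark}$ iff it satisfies $\chi$ in the $u$-th copy taken by itself.*
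3. *Suppose that the variant is a model and its $u$-th copy is unchanged. Then $B_r(s_u)$ is the copy of $B_r(g)$. Every outcome at $s_u$ is a variant that differs only in this copy, and one outcome turns the copy into $(\mathcal G',g')$.*

**Proof.** A path between different copies traverses the $\ell-2$ inner edges of some wire. Each step omits an agent, so it advances at most $|Ag|-1$ positions along the wire. Since $\ell-2>7\rho(|Ag|-1)$, more than $7\rho$ steps are needed. A path between distinct non-adjacent ports traverses two wires, so it has more than $\ell$ edges. This proves item 1.

Consider the map that fixes the $u$-th copy and sends all other worlds to $p_u$. It preserves every $R_a$. Indeed, an $a$-edge enters or leaves the copy only at a world in the original $a$-cell of $p_u$, and pairs involving $p_u$ are never changed.

Hence a step between two worlds of the copy is a step of the same kind within the copy. Together with item 1, this gives item 2 by induction on $\chi$.

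For item 3, the same map shows that distances within the copy are those of $\mathcal G$. It also shows that all other worlds are at distance at least $d(g,v)>r$ from $s_u$. Now apply Confinement and Uniformity. ∎

Let $e_1=(1,0)$ and $e_2=(0,1)$. A *domino system* is a triple $D=(T,H_1,H_2)$ with $T$ finite and $H_i\subseteq T\times T$. A *tiling* of a subset of $\mathbb Z^2$ is a map $\tau$ into $T$ with $(\tau(z),\tau(z+e_i))\in H_i$ whenever both values are defined. Tileability of $\mathbb Z^2$ is $\Pi^0_1$-complete, and some system tiles $\mathbb Z^2$ but has no doubly periodic tiling [8].

### Proof (Theorem 1, item 1)

**The formula.** The *grid colours* are the elements of $\mathbb Z_3^2$, and there is one further colour $\star$. Two grid colours are *adjacent* if they differ by $\pm e_1$ or $\pm e_2$. The colour $\star$ is adjacent to every grid colour. We use an atom $c_\kappa$ for each colour $\kappa$ and an atom $t$ for each tile. Put

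$$\mathsf W\psi=E(\mathit{wire}\to\psi),\qquad \mathsf X_\kappa\psi=\mathsf W^\ell(c_\kappa\to\psi),\qquad \mathsf N\psi=\Box^{6\rho}(\mathit{port}\to\psi),$$

with duals $\hat{\mathsf W}$ and $\hat{\mathsf X}_\kappa$. At a port, $\mathsf X_\kappa$ ranges over the linked ports of colour $\kappa$, and $\mathsf N$ over the ports within $6\rho$ steps.

For a grid colour $\kappa$, let $\theta_\kappa$ be the conjunction of the following tests.

- **(T1)** $\mathsf X_\lambda\,\mathsf N\,\mathsf X_\lambda\,\mathsf X_\kappa\,\mathit{mark}$, for all grid colours $\lambda$ adjacent to $\kappa$.
- **(T2)** $\mathsf X_{\kappa+e_1}\,\mathsf X_{\kappa+e_1+e_2}\,\mathsf X_{\kappa+e_2}\,\mathsf X_\kappa\,\mathit{mark}$.
- **(T3)** $\mathsf X_\star\,\mathsf N\,\hat{\mathsf X}_\kappa\,\mathit{mark}$.

Let $\theta_\star$ be the conjunction of the following tests.

- **(T4)** $\mathsf X_\lambda\,\mathsf X_\mu\,\mathsf N\,\mathsf X_\star\,\mathit{mark}$, for all adjacent grid colours $\lambda,\mu$.

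Let $\alpha_D$ be the conjunction of the following axioms.

- **(A1)** Only ports have colours. Each port has exactly one colour and exactly one tile, and satisfies $\mathit{wire}\wedge\neg\mathit{mark}$.
- **(A2)** $\mathit{site}\to\Box^r\neg\mathit{wire}$.
- **(A3)** $\mathit{port}\wedge q\to\Box^{7\rho}(\mathit{port}\to q)$, for each colour atom or tile $q$.
- **(A4)** $c_\kappa\to\hat{\mathsf X}_\lambda\top$, for adjacent colours $\kappa,\lambda$.
- **(A5)** $c_\kappa\wedge t\to\mathsf X_{\kappa+e_i}\bigvee_{(t,t')\in H_i}t'$, for grid colours $\kappa$, tiles $t$ and $i=1,2$.
- **(A6)** $c_\kappa\to\Diamond^m\big(\mathit{site}\wedge\langle U\rangle\Diamond^m(c_\kappa\wedge\theta_\kappa)\big)$, for all colours $\kappa$.

We show that the flat formula $\phi_D=c_\star\wedge\Box^{30\ell}\alpha_D$ is satisfiable iff $D$ tiles $\mathbb Z^2$.

**From a tiling to a model.** Let $\Gamma$ be the grid $\mathbb Z^2$ together with a *hub* adjacent to all grid points. In $\mathcal N(\Gamma)$, give the port of $z\in\mathbb Z^2$ the colour $z\bmod 3$ and the tile $\tau(z)$. Give the port of the hub the colour $\star$ and any tile. By Lemma 7, (A1)–(A5) hold everywhere.

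For (A6) at $p_u$, move to $s_u$, take the outcome that turns the copy into $\mathcal G'$, and return to $p_u$. This port is now marked. In the tests, $\mathsf N$ stays at the current port, as does $\mathsf X_\lambda$ at a port of colour $\lambda$. The colours force every walk in (T1), (T2) and (T4) to end at $p_u$. Test (T3) holds because the hub is linked to $p_u$. So $\alpha_D$ holds everywhere, and $\phi_D$ holds at the port of the hub.

**From a model to a tiling.** Let $(\mathcal M,o)\models\phi_D$. All distances and links below refer to $\mathcal M$. A *$\kappa$-port* is a port of colour $\kappa$. For ports $x,y$ write $x\approx y$ if $d(x,y)\le2\rho$. Following a link, or moving by at most $6\rho$, changes the distance from $o$ by at most $\ell$. The bounds in the claims therefore keep all worlds we use within $B_{30\ell}(o)$, where $\alpha_D$ holds.

Let $x$ be a $\kappa$-port within $25\ell$ of $o$. By (A6), fix a site $s$, an outcome $(\mathcal M',s')$ at $s$, and a $\kappa$-port $x^*$ that is reachable from $s'$ in at most $m$ steps and satisfies $\theta_\kappa$ in $\mathcal M'$. Let $Z(x)$ be the set of ports within distance $\rho$ of $s$. Any two members of $Z(x)$ are related by $\approx$. We have $x\in Z(x)$, and $x^*\in Z(x)$ by Lemma 6(1).

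*Claim 1. The tests of $\theta_\kappa$ hold at $x^*$ in $\mathcal M$, if $\mathit{mark}$ is read as membership in $Z(x)$.*

By (A2), no wire world lies in $B_r(s)$. So the operators $\mathsf X_\lambda$ have the same range at ports in $\mathcal M$ and $\mathcal M'$.

The operator $\mathsf N$ is evaluated only at ports $y$ whose colour is not $\kappa$. By (A3), $d(x,y)>7\rho$, so $d(s,y)>7\rho-m=r+6\rho$. By Lemma 6(2), $\mathsf N$ has the same range at $y$ in both structures.

Finally, a port at the end of a test does not satisfy $\mathit{mark}$ in $\mathcal M$, by (A1). If it does in $\mathcal M'$, then it lies within $r+m=\rho$ of $s$, by Lemma 6(2). Since $\mathit{mark}$ occurs only positively in the tests, the claim follows.

*Claim 2. Let $\kappa,\lambda$ be adjacent grid colours. Let $x_1,x_2$ be $\kappa$-ports within $20\ell$ of $o$ that are linked or satisfy $d(x_1,x_2)\le4\rho$. If $y_1,y_2$ are $\lambda$-ports linked to $x_1,x_2$ respectively, then $y_1\approx y_2$.*

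By (A4), choose a $\lambda$-port $y$ linked to $x_1^*$, and a $\kappa$-port $x'$ linked to $y^*$. Apply (T1) at $x_1^*$ to the walk

$$x_1^*,\ y,\ y^*,\ y^*,\ x'.$$

This gives $x'\in Z(x_1)$, so $d(x',x_1)\le2\rho$.

Now apply (T1) at $y^*$, with the two colours exchanged. The walk $y^*,x',x_1,x_1,y_1$ gives $y_1\in Z(y)$. If $x_1$ and $x_2$ are linked, the walk $y^*,x',x_1,x_2,y_2$ gives $y_2\in Z(y)$. Otherwise $d(x',x_2)\le6\rho$, and the walk $y^*,x',x_2,x_2,y_2$ gives the same conclusion. Hence $y_1\approx y_2$.

*Claim 3. Let $x_1,x_2$ be ports of the same grid colour within $15\ell$ of $o$. If they are linked or $d(x_1,x_2)\le4\rho$, then $x_1\approx x_2$.*

By (A4), choose $y_1,y_2$ as in Claim 2. Then $y_1\approx y_2$. Links are symmetric, so Claim 2 applied to $y_1,y_2$ gives $x_1\approx x_2$.

By (A3), ports related by $\approx$ have the same colour and tile. Hence $\approx$ is an equivalence relation on the grid ports within $15\ell$ of $o$.

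*Claim 4. Let $x$ be a port of grid colour $\kappa$ within $10\ell$ of $o$. For $i=1,2$, let $y_i$ be a $(\kappa+e_i)$-port linked to $x$, and let $z_i$ be a $(\kappa+e_1+e_2)$-port linked to $y_i$. Then $z_1\approx z_2$.*

By (A4), choose a walk of linked ports $x^*,y_1',z',y_2',x'$ with the colours listed in (T2). Then $x'\in Z(x)$, so $x\approx x'$. Applying Claim 2 twice, $x\approx x^*$ gives $y_1\approx y_1'$ and then $z_1\approx z'$. Likewise, $x\approx x'$ gives $y_2\approx y_2'$ and then $z_2\approx z'$. So $z_1\approx z_2$.

Let $Q$ be the set of grid ports linked to $o^*$. It is non-empty by (A4), and lies within $2\ell$ of $o$.

*Claim 5. If $x\in Q$, and $y$ is a port of adjacent grid colour linked to $x$, then $y\approx y'$ for some $y'\in Q$.*

Choose a $\star$-port $h$ linked to $y^*$. Apply (T4) at $o^*$ to the walk $o^*,x,y,y^*,h$. This gives $h\in Z(o)$, so $d(h,o^*)\le2\rho$. Now apply (T3) at $y^*$ to the walk $y^*,h,o^*$. This gives a grid port $y'\in Z(y)$ linked to $o^*$, as required.

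We can now read off a tiling. If $y\approx y'\in Q$, write $[y]$ for the class of $y'$ in $Q/{\approx}$. For $e\in\{\pm e_1,\pm e_2\}$ and a $\kappa$-port $x$ for which $[x]$ is defined, put

$$f_e[x]=[y],\quad\text{where $y$ is any $(\kappa+e)$-port linked to $x$.}$$

By (A4) and Claims 2, 3 and 5, this defines a total function on $Q/{\approx}$. Since links are symmetric, $f_{-e}$ is the inverse of $f_e$. By Claim 4, $f_{e_1}$ and $f_{e_2}$ commute. Fix $x_0\in Q$, and let $\tau(i,j)$ be the tile of $f_{e_1}^if_{e_2}^j[x_0]$. By (A5), $\tau$ is a tiling of $\mathbb Z^2$.

If $\mathcal M$ is finite, both permutations have finite order, so $\tau$ is doubly periodic. An aperiodic system $D$ therefore gives a satisfiable formula with no finite model. ∎

### Proof (Theorem 1, item 2)

It is $\Sigma^1_1$-complete to decide whether a domino system tiles $\mathbb N^2$ with a given tile $t_0$ occurring infinitely often in the first column [12].

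Add a duplicate $t^*$ of $t_0$. Add also a blank tile that accepts any right or upper neighbour, but only blanks as left or lower neighbours. The instance is positive iff the new system $D$ has a tiling of $\mathbb Z^2$ such that

> (Rec) $t^*$ occurs, and above each occurrence there is another in the same column.

In one direction, replace $t_0$ by $t^*$ in the first column and pad with blanks. In the other, take the quadrant whose corner is an occurrence of $t^*$.

For a grid colour $\kappa$ put

$$\iota_\kappa=\neg t^*\wedge(c_\kappa\vee c_{\kappa+e_2}\vee c_{\kappa-e_2}),\qquad \delta_\kappa=\mathit{wire}\wedge\hat{\mathsf W}^k\iota_\kappa .$$

With a fresh atom $\mathit{last}$, let $\beta$ be the conjunction, over all grid colours $\kappa$, of

$$c_\kappa\wedge\mathit{last}\to\mathsf X_{\kappa+e_2}t^*\qquad\text{and}\qquad c_\kappa\wedge t^*\to\mathsf X_{\kappa+e_2}\big(t^*\vee\langle\delta_\kappa\rangle\hat C(\iota_\kappa\wedge\mathit{last})\big).$$

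We use the formula

$$c_\star\wedge C(\alpha_D\wedge\beta)\wedge\hat C(\mathit{port}\wedge\neg c_\star\wedge t^*).$$

Given a tiling with (Rec), take the model from item 1. Make $\mathit{last}$ true at the ports immediately below an occurrence of $t^*$. Consider the ports strictly between an occurrence of colour $\kappa$ and the next one above it. They satisfy $\iota_\kappa$, and the top one satisfies $\mathit{last}$. The wires joining them satisfy $\delta_\kappa$, since $\ell=2k+1$. So $\beta$ holds.

Conversely, let the formula hold at $o$. Claims 1–4 now hold without distance bounds in the connected component of $o$. So $f_{e_1},f_{e_2}$ are commuting permutations of the $\approx$-classes of all grid ports in this component. Starting from a grid port that carries $t^*$, they define a tiling. To get (Rec), let $x$ be a port of grid colour $\kappa$ that carries $t^*$. We show that $f_{e_2}^j[x]$ carries $t^*$ for some $j\ge1$.

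Let $y$ be a $(\kappa+e_2)$-port linked to $x$, and suppose it does not carry $t^*$. By $\beta$, there is a path $y=z_0,\dots,z_n$ of $\delta_\kappa$-worlds with $z_n\models\iota_\kappa\wedge\mathit{last}$. For each $i$ choose an $\iota_\kappa$-port $x_i$ within $k$ wire edges of $z_i$, with $x_0=y$ and $x_n=z_n$.

Consecutive ports $x_i,x_{i+1}$ are linked, and their colours are equal or differ by $\pm e_2$. If the colours are equal, then $[x_i]=[x_{i+1}]$ by Claim 3. Hence there are integers $j_i$ with

$$[x_i]=f_{e_2}^{j_i}[x],\qquad j_0=1,\qquad |j_{i+1}-j_i|\le1 .$$

No $j_i$ is 0, because $x_i$ does not carry $t^*$. So $j_n\ge1$. As $x_n$ satisfies $\mathit{last}$, the class $f_{e_2}^{j_n+1}[x]$ carries $t^*$. ∎

### Proof (Theorem 1, item 3)

We reduce from the truth of a quantified Boolean formula $Q_1x_1\cdots Q_nx_n\,\eta$, with $\eta$ in negation normal form. Let $\Gamma$ be the star whose centre is $0$ and whose leaves are the $2n$ literals, with edges oriented away from the centre. In $\mathcal N(\Gamma)$, name each port $p_u$ by an atom $c_u$. This model has polynomial size.

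The abbreviations $E$ and $\Diamond$ duplicate their arguments, so here we use fixed strings of diamonds instead. Let $\mathsf O$ be the string of $\ell$ diamonds that follows a wire outwards, and let $\mathsf I$ be its reverse. Let $\mathsf D_1$ and $\mathsf D_2$ be strings of at most $m$ diamonds that lead from $v$ to $g$ in $\mathcal G$, and from $g'$ to $v$ in $\mathcal G'$. Put

$$\mathsf S_i\psi=\mathsf O\Big((c_{x_i}\vee c_{\neg x_i})\wedge\mathsf D_1\big(\mathit{site}\wedge\langle U\rangle\mathsf D_2(\mathit{port}\wedge\mathit{mark}\wedge\mathsf I(c_0\wedge\psi))\big)\Big).$$

Replace $\exists x_i$ by $\mathsf S_i$, $\forall x_i$ by $\neg\mathsf S_i\neg$, and each literal $u$ by $\mathsf O(c_u\wedge\mathit{mark})$. The result has polynomial size.

Consider $p_0$ in a variant that is a model and in which both copies for $x_i$ are unchanged. By Lemma 7, every successful execution of $\mathsf S_i$ changes exactly one of these copies, marks its port, leaves the other port unmarked, and returns to $p_0$. For each of the two literals, some execution marks it.

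Now suppose that exactly one literal is marked for each of $x_1,\dots,x_i$, and that the later copies are unchanged. By downward induction on $i$, the translation of $Q_{i+1}x_{i+1}\cdots Q_nx_n\,\eta$ holds at $p_0$ iff this formula is true under the marked assignment. The case $i=0$ is the required reduction. ∎

### Proof (Proposition 2)

A *dead end* is a world without successors. Let $U$ make $p$ true at all dead ends that are successors of the actual world. This is a local version of the global assignment $p:=p\vee E\bot$, and it has radius 2.

For a trace, take an $a$-path $g\to z_1\to z_2\to v\to z_3\to z_4\to f$ with one further edge $g\to f$, and let $p$ be false everywhere. Updating at $g$ makes $M_aM_aM_ap$ true at $v$.

Let $(\mathcal M,w)\models\phi$, and let $n$ be the length of $\phi$. We build a structure for $\phi$ whose size is bounded by a computable function of $n$, which proves decidability. If $w$ is a dead end, one world suffices. Otherwise, write $\mathcal M_Y$ for the result of updating at all worlds in $Y$. The order of these updates is irrelevant.

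We grow a tree of copies $x$ of worlds $\bar x$ that are not dead ends, starting from a copy of $w$. We also collect a set $\Delta$ of dead ends. At a node $x$ of depth less than $n$, select the following successors of $\bar x$:

- one arbitrary successor;
- for each set $Y$ of nodes on the branch up to and including $x$, and each subformula $K_a\psi$ false at $\bar x$ in $\mathcal M_{\bar Y}$, one $a$-successor that refutes $\psi$ there.

Put the selected dead ends into $\Delta$. Attach copies of the other selected worlds as children of $x$, with the corresponding labels. Finally, give each node of depth $n$ a loop, and add an $a$-edge from each node $x$ to each $a$-successor of $\bar x$ in $\Delta$. Call the result $\mathcal N$, with the inherited valuation.

The dead ends of $\mathcal N$ are exactly the members of $\Delta$. Updating at $x$ affects the same members of $\Delta$ as updating at $\bar x$. So each member of $\Delta$ satisfies the same formulas in $\mathcal N_Y$ and $\mathcal M_{\bar Y}$.

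Let $x$ have depth $i$, let $Y$ lie on its branch, and let $\psi$ be a subformula of $\phi$ in which the operators $K_a$ are nested at most $n-i$ deep. By induction on $\psi$,

$$(\mathcal N_Y,x)\models\psi\quad\text{iff}\quad(\mathcal M_{\bar Y},\bar x)\models\psi .$$

For $\langle U\rangle$, pass from $Y$ to $Y\cup\{x\}$. For $K_a$, every successor of $x$ represents a successor of $\bar x$, and the selection supplies a refuting one when needed. Hence $\phi$ holds at the root. ∎

### Proof (Theorem 3)

By induction, the truth of a formula at $w$ depends only on the connected component of $w$. In particular, public announcement is the announcement all of whose sets $L_a$ are total.

**Item 1.** An announcement with a semi-private scope may be taken to split all cells of the agents with total $L_a$. This is the product update with two events, with preconditions $\psi$ and $\neg\psi$, which exactly these agents can distinguish. The logic of such action models with common knowledge is decidable [4, 6]. For S5 models, use the translation of [6] into propositional dynamic logic, and read each agent $a$ as the program $(a\cup a^{-1})^*$ of the decidable logic with converse.

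Since the refinement does not depend on the actual world, each occurrence of a subformula is evaluated in just one model, which is no larger than the input. So model checking is in PTIME.

**Lower bounds in item 2.** Choose $\sigma\in\Sigma$ and $a$ with $L_a$ neither empty nor total. Let $A$ be the set of agents $b$ with $L_b$ total, so that $a\notin A$. Let $\mathcal C$ consist of all proper subsets of $Ag$. Let $U$ be the truthful announcement of $C_Ap$ with scope $\sigma$, where $C_\emptyset p$ is $p$.

We first show that $U$ is local. For $b\in A$, the formula $C_Ap$ is constant on $b$-cells, so no $b$-cell is split. Choose a word $u_1\cdots u_j$ that is not a subsequence of any member of $\bigcup_{b\notin A}L_b$. Such a word is obtained by concatenating one for each $b\notin A$.

Matching this word greedily cuts each member of the union into at most $j$ factors, each omitting some agent, separated by single letters. So for $b\notin A$ all paths that witness $R_{L_b}(w)$ stay in $B_{2j-1}(w)$. The cells that are split lie in $B_{2j}(w)$, and the truth of $C_Ap$ there is determined by $B_{2j+1}(w)$. Hence $U$ is local with radius $r=2j+1$.

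For a trace, take a path $f,g,z_1,\dots,z_n=v$ with $n=(r+1)|Ag|$. Label its first edge by $a$. Let the remaining labels cycle through $Ag$, beginning with an agent other than $a$. Make $p$ false only at $f$.

Then $C_Ap$ is false only at $f$, and $d(g,v)>r$. Since $L_a\neq\emptyset$, we have $g\in R_{L_a}(g)$. So the announcement at $g$ cuts off $f$ and changes nothing else. It makes $E^{n+1}p$ true at $v$. This trace is finite and all outcomes are models, so Theorem 1 applies.

**Lower bounds in item 3.** Use the same argument with $\mathcal C=\emptyset$ and the announcement of $p$. As radius take one more than the length of the longest word in the scope.

**Upper bounds.** By reflexivity, $R_L$ is unchanged if we close $L$ under subsequences. Every subsequence-closed language is regular, by Higman's lemma [13]. So we may assume that every $L_a$ is regular.

Then $R_{L_a}(w)$ is computable in polynomial time. A recursive evaluation of a formula stores only a model and a set of worlds at each level of recursion. So model checking is in PSPACE.

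For satisfiability we define a standard translation $ST_x(\phi;\varrho)$. Here $\varrho=(\varrho_a(y,z))_a$ lists formulas, with parameters, that define the current relations. The static operators are translated as usual, with $\varrho_a$ in place of $R_a$. Further,

$$ST_x([\psi]^\sigma\phi;\varrho)=ST_x(\psi;\varrho)\to ST_x(\phi;\varrho'),$$

$$\varrho'_a(y,z)=\varrho_a(y,z)\wedge\Big(\pi_a(x,y)\to\big(ST_y(\psi;\varrho)\leftrightarrow ST_z(\psi;\varrho)\big)\Big).$$

The formula $\pi_a(x,y)$ says that some $\varrho$-path from $x$ to $y$ is labelled by a word in $L_a\,a$. Bound variables are chosen fresh.

The only ingredient that is not first-order is the existence of a path labelled in a regular language. This can be expressed in MSO, with one set variable for each state of an automaton. It can also be expressed as a computable infinite disjunction over words. So every formula is effectively equivalent both to an MSO formula and to a computable formula of $L_{\omega_1\omega}$.

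By the Löwenheim–Skolem theorem for $L_{\omega_1\omega}$, a satisfiable formula has a countable model. For computable infinitary formulas, having a countable model is a $\Sigma^1_1$ property. In item 3 the translation is first-order, so satisfiability is in $\Pi^0_1$. ∎

### Proof (Theorem 5)

**The tiling problem.** By the usual encoding of halting computations (see [11]), it is undecidable whether a domino system tiles some finite rectangle with prescribed lower left and upper right tiles.

Add to each tile two bits that mark the last column and the last row, allowing both bits together only on the final tile. We may then assume that $D$ comes with sets $T_0,T_1,T_2\subseteq T$ such that:

- tiles in $T_i$ have no $H_i$-successor, for $i=1,2$;
- $H_1$-related tiles agree on membership in $T_2$, and $H_2$-related tiles agree on membership in $T_1$.

A *solution* is a tiling of a finite rectangle whose lower left tile is in $T_0$ and whose upper right tile is in $T_1\cap T_2$. Its last column then lies in $T_1$, and its last row in $T_2$.

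**The formula.** We use atoms for the nine grid colours and the tiles, and atoms $\mathit{port}$ and $\mathit{flag}$. A *window* is a set of colours $\Omega=\{\lambda,\lambda+e_1,\lambda+e_2,\lambda+e_1+e_2\}$. Put $c_\Omega=\bigvee_{\mu\in\Omega}c_\mu$.

Let $\zeta$ be the conjunction of the following, for all grid colours $\kappa$, tiles $t$, $i=1,2$ and windows $\Omega\ni\kappa$.

- **(B1)** The colours and $\mathit{flag}$ are pairwise exclusive, each coloured world has exactly one tile, and $\mathit{port}\to\neg E\neg\mathit{flag}$.
- **(B2)** $c_\kappa\wedge t\to E(c_\kappa\to t)\wedge E\big(c_{\kappa+e_i}\to\bigvee_{(t,t')\in H_i}t'\big)$.
- **(B3)** $c_\kappa\to\langle c_\kappa\rangle\hat C\,\mathit{port}$.
- **(B4)** $c_\kappa\to\langle c_\kappa\vee c_{\kappa+e_i}\vee c_{\kappa-e_i}\rangle\hat C\bigvee T_i$.
- **(B5)** $c_\kappa\wedge\mathit{port}\to[c_\Omega\vee\mathit{flag}]\,[\neg\mathit{flag}]^-_{Ag}\,C\big(c_\kappa\to\langle c_\kappa\wedge(\mathit{port}\to E\neg\mathit{flag})\rangle\hat C\,\mathit{port}\big)$.

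Let $\psi_D=c_{(0,0)}\wedge\bigvee T_0\wedge C\zeta$. We show that any model of $\psi_D$ yields a solution. We also show that, if $\mathcal K$ does not have bounded treewidth, any solution yields a model on a frame in $\mathcal K$. This proves item 1.

**From a model to a solution.** Work in the connected component of a world that satisfies $\psi_D$. A *block* is a connected component of the submodel of worlds of one colour. We claim that two $\kappa$-worlds $x,y$ that are joined by a path with colours in a window $\Omega$ lie in the same block.

By (B3), we may assume that $x$ is a port. Perform the first two announcements of (B5) at $x$. The path survives, because all its worlds satisfy $c_\Omega\wedge\neg\mathit{flag}$. So $y$ is joined by a path of $\kappa$-worlds to a port $z$ that satisfies $E\neg\mathit{flag}$ after these two announcements.

By (B1), $z$ originally had a flag as a neighbour, and this edge survived the public announcement. Hence the local announcement split a cell of $z$. So $z$ shares a cell with $x$, which proves the claim.

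Write $Y\rhd_iY'$ if some cell meets both blocks $Y$ and $Y'$, and the colour of $Y'$ is that of $Y$ plus $e_i$. By the claim, $\rhd_1$ and $\rhd_2$ are injective partial functions, and their two compositions agree wherever both are defined. By (B2), each block has one tile, and tiles match along $\rhd_i$.

By (B4), each block is joined to a block with a tile in $T_i$ by moves along $\rhd_i$ and its inverse. Opposite moves cancel, and the final block has no $\rhd_i$-successor. So it is reached by finitely many forward moves. In particular, every block whose tile is not in $T_i$ has a $\rhd_i$-successor.

Starting from the initial block $Y_{00}$, we obtain a row $Y_{00},\dots,Y_{n_10}$ that ends at its first tile in $T_1$. We also obtain a column $Y_{00},\dots,Y_{0n_2}$ that ends at its first tile in $T_2$.

Suppose that row $j<n_2$ has been built. Its tiles are outside $T_2$, like that of $Y_{0j}$, so each $Y_{ij}$ has a $\rhd_2$-successor $Y_{i,j+1}$. For $i<n_1$ the tile of this block is outside $T_1$, so the block has a $\rhd_1$-successor. By commutation, that successor is $Y_{i+1,j+1}$. By induction we obtain a tiled rectangle whose upper right tile is in $T_1\cap T_2$.

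**From a solution to a model.** Let $\tau$ be a solution on $[0,n_1]\times[0,n_2]$. Take the grid on $[0,n_1+1]\times[0,n_2+1]$ and attach a pendant vertex to each of its vertices. This graph is planar. Every planar graph is a minor of every finite graph of sufficiently large treewidth [17]. So our graph is a minor of the cell graph of some frame in $\mathcal K$.

Let $S_{ij}$ be the branch set of $(i,j)$, and fix one connecting edge for each edge of the minor. Recall that the edges of the cell graph are worlds. For $i\le n_1$ and $j\le n_2$, define the valuation as follows.

- Let $Y_{ij}$ consist of the edges of a spanning tree of $S_{ij}$ and the connecting edges to $S_{i+1,j}$ and $S_{i,j+1}$. Give its worlds the colour $(i,j)\bmod3$ and the tile $\tau(i,j)$.
- Make $\mathit{flag}$ true on the edge from $S_{ij}$ to its pendant branch set.
- Make $\mathit{port}$ true on exactly one edge of $Y_{ij}$ that is incident with this flag. Such an edge exists, since $Y_{ij}$ covers every vertex of $S_{ij}$.

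All atoms are false elsewhere.

Each $Y_{ij}$ is connected and touches its horizontal and vertical neighbours. Two of these sets can touch only if their coordinates differ by at most 1 in each component. So (B1)–(B4) hold.

For (B5), announce $c_\Omega\vee\mathit{flag}$ at the port of a set $Y$ of colour $\kappa$. The surviving sets $Y_{ij}$ fall into $2\times2$ squares, possibly truncated at the border. The square with corner $(i,j)$ uses only branch sets with indices in $[i,i+2]\times[j,j+2]$. These index sets are disjoint for different squares, and flags do not join different branch sets of the grid.

Hence the only $\kappa$-worlds in the current component are those of $Y$. The local announcement keeps $Y$ connected and makes $E\neg\mathit{flag}$ true at its only port. So (B5) holds, and $\psi_D$ is true on $Y_{00}$.

**Item 2.** It remains to prove decidability when the treewidth is at most some number $h$. Represent a frame by its incidence structure, whose elements are the worlds, the $a$-cells and the $b$-cells. The underlying graph is a subdivision of the cell graph, so its treewidth is at most $\max(h,2)$.

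The class of incidence structures is first-order definable, and the frame is first-order interpretable in its incidence structure. Take the MSO translation of a GLAL formula $\phi$ from the proof of Theorem 3, and quantify its atoms and its free variable existentially. Together with the sentence that defines $\mathcal K$, this effectively gives an MSO sentence about incidence structures. It has a finite model of treewidth at most $\max(h,2)$ iff $\phi$ is satisfiable over $\mathcal K$. For each fixed bound on the treewidth, the existence of such a model is decidable [10, 18]. ∎
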